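# On General Quantization Noise of Rotated Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The question of which noise distributions a *given* lattice can produce is studied. Consider any sequence of lattices whose Voronoi noise has concentrated norm, and let $G$ denote the normalized second moment. It is shown that after a rotation, and with a suitable scale and cell, the quantization noise is within $\frac12\log(2\pi eG)+o(1)$ of an i.i.d. target in divergence per dimension. The same rotations serve all targets with finite variance, finite entropy, and a continuous density bounded below by a Gaussian function. The bound is attained by the Gaussian target. The proof rests on an asymptotic isoperimetric inequality valid for all lattices. The method also shows that, after a random rotation, every bounded-rate code that is reliable in Gaussian noise is reliable in any i.i.d. noise of finite variance and smaller finite entropy.

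## I. Introduction

The error of a dithered lattice quantizer is uniform over a cell of the lattice. It is known as lattice quantization noise (LQN). Zamir and Feder [1] showed that the divergence per dimension of Voronoi noise from white Gaussian noise is $\frac12\log(2\pi eG)$, and that it vanishes asymptotically for the best lattices.

Gariby and Erez [2] asked whether LQN can approach other i.i.d. distributions. They noted that the argument of [1], which starts from a lattice that is good for Euclidean balls, does not lend itself to such an extension. They therefore returned to Loeliger's random ensemble [3] and formed the cells by typicality. Existence results for other norms and convex bodies [4], [5] also draw the lattice at random. This leaves open what can be done with a lattice that is already given.

We show that the Euclidean figure of merit controls the general problem. Under the regularity conditions stated below, Gaussian noise is the hardest noise for a rotated lattice to imitate. In particular, *every* sequence of lattices that is asymptotically optimal in mean-square error becomes, once rotated, asymptotically optimal for all regular targets simultaneously.

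Random rotations have been used before to make a noise look Gaussian of the same *power*, both in channel coding [6] and in dithered quantization [7]. Here the comparison is with Gaussian noise of the same *entropy*, whose power may be arbitrarily smaller. Other related results are the error-shaping quantizers of Ling and Li [8], which need not be lattice quantizers, and the rearrangement inequality of Wang and Madiman [9], which symmetrizes both terms of a sum. We leave the lattice or code arbitrary. A binary relative of our channel result is Şaşoğlu's theorem [10] that good codes for the binary symmetric channel are good for other symmetric channels of the same capacity.

The main tool is a coupling of the target with a nearly Gaussian vector, under which affine combinations of the two lose almost no entropy. It uses the Föllmer drift as in Lehec's proofs of entropy inequalities [11], and it was suggested by the forward-reverse Brascamp–Lieb inequality [12].

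Section II states the results. Section III describes the coupling and the ensemble of rotations. Sections IV and V prove the theorems, and Section VI gives examples. Two lemmas and the coding corollary are proved in the appendices.

## II. Preliminaries and Statement of Main Results

### A. Lattices, cells and rotations

A *cell* of a lattice $\Lambda\subset\mathbb R^n$ is a Borel set containing exactly one point of each coset of $\Lambda$. All cells have the same volume, $\mathrm{vol}(\Lambda)$. The LQN $\mathbf U$ is uniform over the chosen cell. For the Voronoi cell we denote it by $V$, and we set
$$G(\Lambda)=\frac{E\|V\|^2}{n\,\mathrm{vol}(\Lambda)^{2/n}} .$$

Logarithms are natural, and $h_0=\frac12\log 2\pi e$. The entropy power of a random variable $W$ is $s(W)=e^{2(h(W)-h_0)}$. We write $d_2(x,W)$ for the quadratic Wasserstein distance between the empirical distribution of the components of $x$ and the law of $W$.

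The density of $\mathcal N(0,tI)$ is $\varphi_t$. The letters $N,N',N_1,N_2$ denote independent standard Gaussian vectors. A *random rotation* is a Haar-distributed element of $SO(n)$, independent of the signal and the noise.

### B. Statement of main result

**Definition 1.** A sequence of lattices $\Lambda_n\subset\mathbb R^n$ is *concentrated* if $\|V\|^2/E\|V\|^2\to1$ in probability.

Cartesian powers of a fixed lattice are concentrated. By Klartag's thin-shell theorem [13], so is every sequence with white Voronoi noise.

**Theorem 1.** Let $(\Lambda_n)$ be concentrated. There are sets $\Omega_n\subset SO(n)$, of Haar measure tending to one, with the following property. Choose any $O_n\in\Omega_n$ and any $W$ with finite variance and finite differential entropy. Scale $O_n\Lambda_n$ so that $E\|V\|^2=n\,s(W)$. Then this lattice has a cell such that:

(a) $E\,d_2(\mathbf U,W)^2\to0$.

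(b) If, in addition, the density $f$ of $W$ is continuous and $f(w)\ge ce^{-Cw^2}$ for some $c,C>0$, then for $\mathbf W$ i.i.d. with marginal $f$,
$$\frac1nD(\mathbf U\|\mathbf W)\le\frac12\log\big(2\pi eG(\Lambda_n)\big)+o(1).\tag{1}$$

For Gaussian $W$, the left side of (1) is at least $\frac12\log(2\pi eG(\Lambda_n))$ for every rotation, scale and cell.

**Corollary 1.** If $G(\Lambda_n)\to1/(2\pi e)$, then $(\Lambda_n)$ is concentrated. For every $W$ as in (b), the cells of Theorem 1 then satisfy
$$\frac1n\sum_{i=1}^nD(U_i\|W)\le\frac1nD(\mathbf U\|\mathbf W)\to0 .$$

The compactly supported densities of [2] are covered by (a) but not by (b). For them, finite divergence requires almost every coset to meet a cube, a covering property that we do not address.

### C. Geometric case

Theorem 1 follows from an inequality that makes no assumption on the lattice. For a periodic set $E$, let $\mathrm{cov}(E)$ be the fraction of space that it occupies.

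**Theorem 2.** For every $b\ge1$ and $\delta>0$ there is an $n_0$ such that the following holds for $n\ge n_0$. Let $\Lambda\subset\mathbb R^n$ be any lattice and $B$ any open Euclidean ball centered at the origin. Let $K\subset bB$ be a Borel set with $\mathrm{vol}(K)\ge\mathrm{vol}(B)$. Then, for a random rotation $O$,
$$E\,\mathrm{cov}(\Lambda+OK+\delta B)\ \ge\ \mathrm{cov}(\Lambda+B)-\delta .$$

The set $K$ need not be convex or have a product structure.

### D. Channel case

**Theorem 3.** Let $\mathbf W$ consist of $n$ samples of a stationary ergodic process with finite variance and finite entropy rate $\frac12\log2\pi es$. For every $\delta>0$ there is an $n_0$, depending only on $\delta$ and the process, such that the following holds for $n\ge n_0$. Let $\Lambda$ be any lattice or $\{0\}$, and let $Z$ be any vector with finite second moment that is independent of $\mathbf W$. Then, for a random rotation $O$,
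$$h\big((Z+O\mathbf W)\bmod\Lambda\mid O\big)\ge h\big((Z+\sqrt sN)\bmod\Lambda\big)-\delta n .$$
In particular, $I(Z;Z+O\mathbf W\mid O)\ge I(Z;Z+\sqrt sN)-\delta n$.

**Corollary 2.** Let $\mathcal C_n\subset\mathbb R^n$ be codes with $\log|\mathcal C_n|=O(n)$ whose average error probability vanishes in white Gaussian noise of variance $s$. Let $W$ have finite variance and finite entropy, with $s(W)<s$. Then in i.i.d. noise distributed as $W$, the maximum-likelihood error probability of $O\mathcal C_n$, averaged over messages and over a random rotation $O$, tends to zero.

## III. The Coupling and the Ensemble of Rotations

The Voronoi partition assigns a short representative to a uniformly distributed coset. After rotation, this representative looks Gaussian. We shall displace it to a point of the target set. The displacement changes the coset, and the difficulty is to keep the new coset nearly uniform when the rotation is known.

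The first lemma supplies the displacement. It is essential that $\kappa$ may lie outside $[0,1]$.

**Lemma 1.** Let $X=X_n\in\mathbb R^n$ satisfy $\|X\|\le b\sqrt n$ and have a density bounded by $e^{-nh_0+o(n)}$. Fix $\epsilon\in(0,1)$ and a finite set $\mathcal K\subset\mathbb R$. For large $n$ one can define, jointly with $X$, a vector $A$ and a finite-valued label $J$ with $\Pr(J=0)\le\epsilon$, such that conditionally on each nonzero value of $J$:

(i) $A$ has density at most $C\varphi_1$, with $C$ independent of $n$;

(ii) $\big|\|A\|^2-n\big|\le\epsilon n$ and $|\langle A,X-A\rangle|\le\epsilon n$;

(iii) for each $\kappa\in\mathcal K$, the vector $A+\kappa(X-A)$ has density at most $e^{-n(h_0-\epsilon)}$.

The proof is in Appendix A.

Given a pair $(A,X)$ and $\sigma\in(0,\frac12)$, define
$$\hat A=A+\sigma N_1,\qquad \Delta=X-A+\sigma N_2 .\tag{2}$$
Let $\Lambda$ be a lattice or $\{0\}$. The ensemble is formed in two steps.

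- Take any pair $(Y,S)$, where $Y\in\mathbb R^n/\Lambda$ has finite differential entropy and $S\in\mathbb R^n$ has norm $\|\hat A\|$. We require $(Y,S)$ to be conditionally independent of $(\hat A,\Delta)$ given this norm.
- Given all these variables, draw $O$ uniformly among the rotations with $O\hat A=S$.

The dependence between $Y$ and $S$ is arbitrary. Entropies involving $O$ are taken with respect to the Haar probability measure.

**Lemma 2.** For every $b$ and $\sigma$ there are a finite set $\mathcal K$ and an $n_0$ with the following property. Suppose that $n\ge n_0$, that $\|X\|\le b\sqrt n$, and that $(A,X)$ satisfies (ii) and (iii) with $\epsilon=\sigma^2$. Then every such ensemble satisfies
$$h(Y+O\Delta,\,O)\ge h(Y)-4\sigma^2n .$$

The proof is in Appendix B.

## IV. Proof of Theorem 2

It suffices to treat an arbitrary sequence of triples $(\Lambda,B,K)$ with $n\to\infty$. Scale so that $B$ has radius $\sqrt n$. We may assume $\mathrm{cov}(\Lambda+B)\ge\delta$, since otherwise there is nothing to prove. Put
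$$F(y,O)=\mathrm{dist}(y+\Lambda,\,OK),$$
and let $\bar F(y)$ be its Haar average over $O$. Both functions are $1$-Lipschitz in $y$. Also, $F$ is $b\sqrt n$-Lipschitz in $O$ for the Hilbert–Schmidt norm.

Let $Y_0$ be uniform over the cosets that meet $B$. By Markov's inequality, it suffices to show that
$$E\bar F(Y_0)=o(\sqrt n).\tag{3}$$
Fix $\sigma$. Below, $C_b$ denotes constants depending only on $b$.

### A. Matching a coset to a point of $K$

Apply Lemma 1 to $X$ uniform on $K$, with $\epsilon=\sigma^2$ and the set $\mathcal K$ of Lemma 2. Condition on one nonzero value of $J$, and form $(\hat A,\Delta)$ by (2), independently of $Y_0$.

Let $V_0$ be the shortest vector in the coset $Y_0$. Round $1-\|V_0\|^2/n$ up to a multiple $t$ of $\sigma$, and put
$$V_1=V_0+\sqrt tN,\qquad Y=V_1\bmod\Lambda,\qquad S=\|\hat A\|\frac{V_1}{\|V_1\|}.$$
Since $t$ takes boundedly many values, $Y$ has density $O(1)/\mathrm{vol}(\Lambda)$. Hence $h(Y)\ge\log\mathrm{vol}(\Lambda)-O(1)$.

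Draw $O$ as in Section III, and let $Y'=Y+O\Delta$. The coset $Y'$ contains
$$V_1+O\Delta=OX+\sigma O(N_1+N_2)+(V_1-S).$$
The norms of $V_1$ and $\hat A$ are both within $\sigma\sqrt n+o(\sqrt n)$ of $\sqrt n$ in mean. Since $X\in K$, for large $n$ we get
$$EF(Y',O)\le C_b\sigma\sqrt n .\tag{4}$$

### B. Removing the dependence on the rotation

By Lemma 2, for large $n$,
$$D\big(P_{Y',O}\,\|\,P_{Y'}\times\mathrm{Haar}\big)=h(Y')-h(Y',O)\le5\sigma^2n .$$
An $L$-Lipschitz function $g$ on $SO(n)$ satisfies $\log Ee^{\lambda(g-Eg)}\le C\lambda^2L^2/n$ under Haar measure, with $C$ absolute [14]. The variational formula for divergence therefore gives, for every $\lambda>0$,
$$E\big[\bar F(Y')-F(Y',O)\big]\le 5\sigma^2n/\lambda+Cb^2\lambda .$$
Taking $\lambda=\sigma\sqrt n$ and using (4), we obtain
$$E\bar F(Y')\le C_b\sigma\sqrt n .\tag{5}$$

It remains to pass from $Y'$ to $Y_0$. Let $Y_u$ be uniform on the whole torus. Parseval's identity and $1-e^{-x}\le x$ give, for fixed $t$,
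$$E\big(\bar F(Y_u+\sqrt tN)-\bar F(Y_u)\big)^2\le t\,E\|\nabla\bar F(Y_u)\|^2\le t .\tag{6}$$
Summing over the possible values of $t$ yields $E|\bar F(Y)-\bar F(Y_0)|=O(1)$.

Next consider $O\Delta$. Its component along $S$ has length $|\langle\hat A,\Delta\rangle|/\|\hat A\|$, whose mean is at most $C_b\sigma\sqrt n$ by (ii). Its other component is uniform on a sphere in $S^\perp$. Write the radius of that sphere as $\sqrt{nt'}$. Then $t'$ depends only on $(\hat A,\Delta)$, and $Et'\le C_b$.

Generate the direction of this component by projecting $N'$ onto $S^\perp$. This gives
$$E\|O\Delta-\sqrt{t'}N'\|\le C_b\sigma\sqrt n+O(1),$$
with $Y$, $t'$ and $N'$ independent. By (6) and the density bound on $Y$,
$$E|\bar F(Y')-\bar F(Y)|\le C_b\sigma\sqrt n+O(1).$$
Together with (5), this shows $E\bar F(Y_0)\le C_b\sigma\sqrt n+O(1)$. Since $\sigma$ is arbitrary, (3) follows. ∎

## V. Tying It All Together

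### A. Proof of Theorem 1

By scaling, assume $s(W)=1$ and $E\|V\|^2=n$. Concentration then implies that $\|V\|^2/n$ is uniformly integrable.

Let $K_n=\{x:d_2(x,W)\le\epsilon_n\}$, where $\epsilon_n\to0$ slowly enough that $\Pr(\mathbf W\in K_n)\to1$. This set lies in a ball of radius $O(\sqrt n)$. By the asymptotic equipartition property, its volume is at least $e^{nh_0-o(n)}$.

For any $\delta>0$, Theorem 2 applies for large $n$ to the set $(1+2\delta)K_n$ and the ball of radius $(1+\delta)\sqrt n$. That ball meets all but a vanishing fraction of the cosets. Hence a uniform coset $Y$ of the randomly rotated lattice is at distance $o(\sqrt n)$ from $K_n$ in probability.

The function $d_2(\cdot,W)$ is $n^{-1/2}$-Lipschitz. Its minimum over a coset is at most $\|V\|/\sqrt n+(EW^2)^{1/2}$, where $V$ is the shortest vector of the coset. Uniform integrability now shows that
$$\omega_n(O,W)=\Big(E_Y\min_{x\in Y}d_2(x,W)^2\Big)^{1/2}$$
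satisfies $E_O\,\omega_n(O,W)^2\to0$.

The function $\omega_n$ is $1$-Lipschitz in the law of $W$ for the Wasserstein metric. Choose a sequence $(W_k)$ that is dense among the finite-variance laws of entropy power one. The sum $\sum_k2^{-k}\min\{1,\omega_n(O,W_k)\}$ has mean tending to zero. It therefore tends to zero uniformly on sets $\Omega_n$ of measure tending to one. On these sets, $\omega_n(O,W)\to0$ for every $W$.

Form the cell by choosing a minimizer of $d_2(\cdot,W)$ in each coset, breaking ties lexicographically. This proves (a).

For (b), let $\mu_n$ be the average of the marginals of $\mathbf U$. By (a), it converges to the law of $W$ weakly and in second moment. For a suitable $C'$, the function $C'(1+w^2)+\log f(w)$ is continuous and nonnegative. The portmanteau theorem gives $\limsup\int(-\log f)\,d\mu_n\le h(W)$. Thus
$$\frac1nD(\mathbf U\|\mathbf W)=\int(-\log f)\,d\mu_n-\frac1n\log\mathrm{vol}(\Lambda_n)\le h_0+\frac12\log G(\Lambda_n)+o(1).$$

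Finally, let $W$ be Gaussian, which we may take to be standard. For any scale, put $v=\mathrm{vol}(\Lambda_n)^{2/n}$. Every cell has $E\|\mathbf U\|^2\ge nGv$. As in [1],
$$\frac2nD(\mathbf U\|\mathbf W)\ge\log\frac{2\pi}{v}+Gv\ge\log2\pi eG .\qquad∎$$

*Proof of Corollary 1.* Normalize so that $E\|V\|^2=n$. Then $\mathrm{vol}(\Lambda_n)=e^{nh_0-o(n)}$. Comparing volumes gives $\Pr(\|V\|^2\le(1-\delta)n)\to0$ for each $\delta>0$. Since $\|V\|^2/n$ has mean one, it tends to one in probability. The rest follows from (1) and superadditivity of divergence from a product measure. ∎

### B. Proof of Theorem 3

Take $s=1$, and read all sums involving $Z$ modulo $\Lambda$. We use the following consequence of data processing. For independent $Z,X,N$,
$$h(Z+X+\sqrt tN)-h(Z+X)\le h(X+\sqrt tN)-h(X).\tag{7}$$

By the ergodic theorem and the Shannon–McMillan–Breiman theorem for densities [15], there are events of probability tending to one on which the conditional law of $\mathbf W$ satisfies the hypothesis of Lemma 1. Apply that lemma with $\epsilon=\sigma^2$ and the set $\mathcal K$ of Lemma 2. Put $J=0$ outside these events. Then $\Pr(J=0)\le2\sigma^2$ for large $n$. Write $\mathbf W^+=\mathbf W+\sigma(N_1+N_2)$.

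Condition on $J=j\ne0$. In the ensemble of Section III, give $S$ an independent uniform direction and take $Y=Z+S$. Then $O$ is Haar-distributed and independent of $(Z,\hat A,\Delta)$. Moreover $Y+O\Delta=Z+O\mathbf W^+$. Lemma 2 gives
$$h(Z+O\mathbf W^+\mid O,J=j)\ge h(Z+S)-4\sigma^2n .\tag{8}$$

Let $p$ be the density of $Z+S_0$, where $S_0=\sqrt{1+\sigma^2}\,N$. By (i), $S$ has density at most $C\varphi_{1+\sigma^2}$. Hence
$$h(Z+S)\ge-E\log p(Z+S)-\log C .$$
The Fisher information of $p$ is at most $n/(1+\sigma^2)$. The Gaussian Poincaré inequality therefore gives $E\,\mathrm{Var}(\log p(Z+S_0)\mid Z)\le n$. By Cauchy–Schwarz, replacing $S$ by $S_0$ changes $E\log p(Z+S)$ by at most $\sqrt{Cn}$. Thus
$$h(Z+S)\ge h(Z+S_0)-O(\sqrt n)\ge h(Z+N)-O(\sqrt n).$$

For $J=0$, the left side of (8) is at least $h(Z+\sqrt2\sigma N)$. By (7), this is at least $h(Z+N)-n\log(1/\sigma)$.

Average over $J$, and then use (7) to remove the smoothing:
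$$h(Z+O\mathbf W\mid O)\ge h(Z+N)-n\sigma^2\Big(4+2\log\frac1\sigma\Big)-\big[h(\mathbf W^+)-h(\mathbf W)\big]-O(\sqrt n).$$
By subadditivity, for each $k$ the upper limit of the bracket divided by $n$ is at most $h(W_1^+,\dots,W_k^+)/k-h_0$. This tends to zero when $\sigma\to0$ and then $k\to\infty$. None of the error terms depends on $Z$ or $\Lambda$.

The statement on mutual information follows by taking $\Lambda=\{0\}$, since $h(\mathbf W)=nh_0+o(n)$. ∎

## VI. Examples

Theorem 1 applies to Cartesian powers of a fixed lattice. With the second moments listed in [16], it gives the following worst-case asymptotic divergences over all targets in (b).

| Rotated powers of | $G$ | Bits per dimension |
|---|---|---|
| $\mathbb Z$ | 0.0833 | 0.255 |
| $E_8$ | 0.0717 | 0.146 |
| Leech lattice | 0.0658 | 0.084 |

Without the rotation, the first entry would be infinite. For any $\gamma>0$ there is a density as in (b) with $f(w)\le\gamma/|w|$. For any cell of $\alpha\mathbb Z^n$, each $U_i$ is uniform modulo $\alpha$, so $E\log|U_i|\ge\log(\alpha/2)-1$. It follows that
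$$\frac1nD(\mathbf U\|\mathbf W)\ge\log\frac1{2e\gamma}$$
for every scale $\alpha$.

On the channel side, uniform noise has entropy power $6/(\pi e)$ times its variance. By Corollary 2, a bounded-rate code that is reliable in Gaussian noise tolerates, once rotated, uniform noise that is stronger by any amount below $10\log_{10}(\pi e/6)\approx1.53$ dB.

## VII. Summary

For concentrated lattices and regular i.i.d. targets, $\frac12\log(2\pi eG)$ is asymptotically the exact worst-case divergence of LQN, once the rotation, scale and cell may be chosen. For channel inputs and stationary ergodic noise of finite variance, Gaussian noise is asymptotically the worst at a given entropy rate, up to a random rotation. The proofs give neither an explicit rate of convergence nor an efficient quantizer.

## Appendix A. Proof of Lemma 1

We write $o_P$ for terms that are small in probability. Let $f$ be the density of $X$.

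**The drift.** By Föllmer's construction (see [11]), one can realize $X$ together with a Brownian motion $\beta$ and an adapted drift $u$ so that
$$X=\beta_1+\int_0^1u_t\,dt,\qquad\log\frac{f(X)}{\varphi_1(X)}=\int_0^1\langle u_t,d\beta_t\rangle+\frac12\int_0^1\|u_t\|^2dt .$$
Moreover $E\int\|u_t\|^2dt=2D(f\|\varphi_1)=O(n)$, so the stochastic integral is $o_P(n)$. The bound on $f$ gives
$$\int_0^1\|u_t\|^2dt\le\|X\|^2-n+o_P(n).\tag{9}$$
Put $m=\langle\beta_1,X\rangle/n$. Since $\|X-\beta_1\|^2\le\int\|u_t\|^2dt$, inequality (9) implies $m\ge1-o_P(1)$. Also $m\le b+o_P(1)$.

**A family of Gaussian vectors.** Let $Q$ be a random rotation and $\beta'$ a Brownian motion, independent of each other and of everything above. For fixed $a\ge0$, define
$$R=Q\,\mathrm{diag}\big((i/n)^a\big)_{i=1}^n\,Q^T,\qquad A_a=R\beta_1+(I-R^2)^{1/2}\beta_1' .$$
Then $A_a$ is standard Gaussian.

For a continuous function $g(\rho)$ on $[0,1]$, write $[g]=\int_0^1g(z^a)\,dz$. Averaging over $Q$ gives, for fixed vectors $x$ and $y$,
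$$E\big|\langle x,g(R)y\rangle-[g]\langle x,y\rangle\big|=o(1)\,\|x\|\|y\| .\tag{10}$$
Indeed, $\langle x,g(R)y\rangle$ has mean $\langle x,y\rangle\,\mathrm{tr}\,g(R)/n$ and variance $O(\|x\|^2\|y\|^2/n)$. The inner products of $\beta_1'$ with $\beta_1$ and with $X$ are $o_P(n)$. Consequently
$$\frac{\|A_a\|^2}n=1+o_P(1),\qquad\frac{\langle A_a,X\rangle}n=\frac m{1+a}+o_P(1).\tag{11}$$

**Affine combinations.** Fix $\kappa$, and put
$$v(\rho)=(1-\kappa)^2+\kappa^2+2\kappa(1-\kappa)\rho .$$
Then $v\ge\frac12$ on $[0,1]$ and $v(1)=1$. We have
$$T:=(1-\kappa)A_a+\kappa X=L_1+\kappa\int_0^1u_t\,dt,$$
where, given $Q$, the process $L=(1-\kappa)(R\beta+(I-R^2)^{1/2}\beta')+\kappa\beta$ is a Brownian motion with covariance $\Sigma=v(R)$.

Let $\varphi_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and define
$$M=\frac1{\varphi_\Sigma(T)}\exp\Big(-\kappa\int_0^1\langle\Sigma^{-1}u_t,dL_t\rangle-\frac{\kappa^2}2\int_0^1\langle u_t,\Sigma^{-1}u_t\rangle dt\Big).$$
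Apply Girsanov's theorem with the drift stopped when its energy reaches a fixed level, and let the level grow. For every Borel set $\mathcal D$, this gives
$$E\big[M\,\mathbf 1\{T\in\mathcal D\}\big]\le\mathrm{vol}(\mathcal D).\tag{12}$$

We next bound $M$ from below. The stochastic integral in $M$ has variance $O(n)$. By (9) and (10),
$$\begin{aligned}\frac1n\Big(\langle T,\Sigma^{-1}T\rangle-\kappa^2\!\int_0^1\!\langle u_t,\Sigma^{-1}u_t\rangle dt\Big)&\ge\Big[\frac{(1-\kappa)^2+\kappa^2+2\kappa(1-\kappa)m\rho}{v}\Big]-o_P(1)\\&=1+(m-1)\Big[\frac{\rho v'}v\Big]-o_P(1).\end{aligned}$$
Also $\frac1n\log\det\Sigma\to[\log v]$. The spectrum of $R$ was chosen so that, for every $\kappa$,
$$[\log v]+a\Big[\frac{\rho v'}v\Big]=\int_0^1\frac d{dz}\big(z\log v(z^a)\big)\,dz=\log v(1)=0 .$$
Combining these relations,
$$\frac1n\log M\ge h_0+\frac{m-1-a}2\Big[\frac{\rho v'}v\Big]-o_P(1).\tag{13}$$
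The bracket is at most $4|\kappa(1-\kappa)|$ in absolute value, whatever $a$ is.

**Choice of the label.** Take a finite grid $a_1,\dots,a_k$ in $[0,b]$. Let $J$ index the grid point nearest to $m-1$, and put $A=A_{a_J}$. If the grid is fine enough, then (11) and (13) show that, with probability tending to one, (ii) holds and $M\ge e^{n(h_0-\epsilon/2)}$ for $a=a_J$ and all $\kappa\in\mathcal K$.

Reset $J$ to $0$ when this fails. Then reset to $0$ every label whose probability is below $\epsilon/(2k)$. For large $n$, $\Pr(J=0)\le\epsilon$.

Property (i) holds with $C=2k/\epsilon$. By (12), the conditional density of $T$ given a nonzero label is at most $Ce^{-n(h_0-\epsilon/2)}$. This gives (iii) for large $n$. ∎

## Appendix B. Proof of Lemma 2

Choose $\theta>0$, depending only on $b$ and $\sigma$, so that $\theta E(\|\hat A\|^2+4\|\Delta\|^2)\le\sigma^2n$. Put $\tau=\sigma^6/e$ and $\eta=\sqrt{\theta\tau}$. Let $\Theta$ be a finite $\eta$-net of the unit circle whose points $(\alpha,\gamma)$ all have $\alpha\neq0$. Set $\mathcal K=\{\gamma/\alpha:(\alpha,\gamma)\in\Theta\}$.

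**Reduction to a collision integral.** Let $p$ be the density of $Y$, and $P(ds\mid y)$ the conditional law of $S$. Let $\pi$ be the density of $(\hat A,\Delta)$, and $q$ the spherical average of the density of $\hat A$. The law of $(Y,S,O,\Delta)$ is
$$p(y)\,dy\;P(ds\mid y)\;dO\;\frac{\pi(O^{-1}s,z)}{q(s)}\,dz .\tag{14}$$

Put $Y'=Y+O\Delta$, and let $r$ be the density of $(Y',O)$. Introduce the weights
$$w_1=\frac{q(S)}{p(Y)}e^{-\theta\|S\|^2-2\theta\|\Delta\|^2},\qquad w_2=e^{-2\theta\|\Delta\|^2},$$
and let $r_1(y,O)=r(y,O)\,E[w_1\mid Y'=y,O]$. Jensen's inequality, applied first conditionally on $(Y',O)$ and then unconditionally, gives
$$-h(Y',O)+E\log w_1+E\log w_2\le\log\mathcal I,\qquad\mathcal I:=E\big[w_2\,r_1(Y',O)\big].\tag{15}$$

By (14),
$$r_1(y,O)\le\iint\pi(O^{-1}s,z)\,e^{-\theta\|s\|^2-2\theta\|z\|^2}P(ds\mid y-Oz)\,dz .$$
At $y=Y'$, substitute $z=\Delta+O^{-1}x$. The conditional law becomes $P(ds\mid Y-x)$, which does not involve $O$. Also $\|x\|^2\le2\|z\|^2+2\|\Delta\|^2$. Hence
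$$\mathcal I\le E\int\sup_s\Big\{e^{-\theta(\|s\|^2+\|x\|^2)}\,E_O\,\pi(O^{-1}s,\Delta+O^{-1}x)\Big\}dx,\tag{16}$$
where $E_O$ averages over $O$ given $(Y,S,\hat A,\Delta)$.

**Use of the rotation.** The expression in braces is unchanged when $s$ and $x$ are both moved by a rotation that fixes $S$. Fix a two-dimensional subspace $H$ containing $S$. For $n\ge4$ and $x\notin H$, a rotation fixing both $S$ and $x$ brings any $s$ into $H+\mathbb Rx$. We may therefore restrict the supremum in (16) to $s\in H+\mathbb Rx$.

For such $s$, some combination of $s$ and $x$ with a unit coefficient vector lies in $H$. Hence, for some $(\alpha,\gamma)\in\Theta$, the vector $\zeta=\alpha s+\gamma x$ satisfies
$$\mathrm{dist}(\zeta,H)^2\le\eta^2(\|s\|^2+\|x\|^2),\qquad\|\zeta\|^2\le\|s\|^2+\|x\|^2 .$$
Let $c$ be a centered Gaussian vector in $H$ with variance $\tau/\eta^2$ per coordinate. A two-dimensional Gaussian integral then gives
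$$e^{-\theta(\|s\|^2+\|x\|^2)}\le(1+\eta^{-2})\sum_{(\alpha,\gamma)\in\Theta}E_c\,e^{-\|\alpha s+\gamma x-c\|^2/2\tau}.\tag{17}$$

**Evaluation.** For an independent copy $(\tilde A,\tilde X)$ of $(A,X)$, we have
$$\pi(g,z)=E\,\varphi_{\sigma^2}(g-\tilde A)\,\varphi_{\sigma^2}(z-\tilde X+\tilde A).$$
Insert this and (17) into (16). Move the supremum inside the sum and the expectations, and let it range over all $s$ again. Completing squares gives, for any $s_0$ and $x_0$,
$$\int\sup_s\Big\{\varphi_{\sigma^2}(s-s_0)\varphi_{\sigma^2}(x-x_0)e^{-\|\alpha s+\gamma x-c\|^2/2\tau}\Big\}dx=\Big(\alpha^2+\frac\tau{\sigma^2}\Big)^{n/2}\varphi_{\sigma^2+\tau}(\alpha s_0+\gamma x_0-c).$$
In our case $s_0=O\tilde A$ and $x_0=O(\tilde X-\tilde A-\Delta)$.

Average the last Gaussian factor over $(\tilde A,\tilde X)$. By (iii) with $\kappa=\gamma/\alpha$, the average is at most $|\alpha|^{-n}e^{-n(h_0-\sigma^2)}$. It is also at most $(2\pi\sigma^2)^{-n/2}$. Each term of the sum is therefore at most
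$$\Big(e^{-2(h_0-\sigma^2)}+\frac{\tau}{2\pi\sigma^4}\Big)^{n/2}\le e^{-n(h_0-\sigma^2)}(1+\sigma^2)^{n/2}.$$
Thus $\log\mathcal I\le-nh_0+\frac32\sigma^2n+C$, where $C$ depends only on $b$ and $\sigma$.

Finally, $q$ is radial and $\|S\|=\|\hat A\|$, so
$$-E\log q(S)=h(q)\le nh_0+\frac n2\log(1+2\sigma^2)\le nh_0+\sigma^2n .$$
Substituting in (15) yields $h(Y',O)\ge h(Y)-\frac72\sigma^2n-C$. This proves the lemma for large $n$. ∎

## Appendix C. Proof of Corollary 2

Let $Z$ be a uniform codeword. Rotating the code is equivalent to rotating the noise, so let the output be $Y=Z+O\mathbf W$, with $O$ known to the decoder. It suffices to exhibit one reliable decoder.

**A coarse estimate.** Put $\mathbf W_t=\mathbf W+\sqrt tN$ and $H_t=H(Z\mid Z+O\mathbf W_t,O)$. Choose $t_0>0$ so that the components of $\mathbf W_{t_0}$ have entropy power at most $s$. Theorem 3 and Fano's inequality give $H_{t_0}=o(n)$.

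Let $\chi_t$ be the derivative of the log-density of a component of $\mathbf W_t$, applied componentwise. De Bruijn's identity gives
$$\frac{dH_t}{dt}=\frac12E\big\|\chi_t(\mathbf W_t)-E[\chi_t(\mathbf W_t)\mid Z+O\mathbf W_t,O]\big\|^2 .$$
Draw $Z'$ from the posterior given $(Y,O)$, and put $\mathbf W'=O^{-1}(Y-Z')$. The triples $(Z',Y,O)$ and $(Z,Y,O)$ have the same law. The triangle inequality then gives $\sum_iE\,d(W_i,W_i')\le8H_{t_0}=o(n)$, where
$$d(w,w')=\int_0^{t_0}E\big(\chi_t(w+\sqrt t\xi)-\chi_t(w'+\sqrt t\xi)\big)^2dt,\qquad\xi\sim\mathcal N(0,1).$$

The function $d$ is lower semicontinuous. It is positive for $w\ne w'$, because an integrable positive density cannot have a periodic logarithmic derivative. The average law of $(W_i,W_i')$ has fixed marginals of finite variance, and all its weak limits must lie on the diagonal. Hence
$$E\|Z-Z'\|^2=E\|\mathbf W-\mathbf W'\|^2=o(n).$$

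**Exact decoding.** The Fisher information of $W$ equals $\sup(E\psi'(W))^2/E\psi(W)^2$ over smooth compactly supported $\psi$ [17]. By Stam's inequality [18], it is at least $1/s(W)$. We can therefore fix such a $\psi$ and an $\eta\in(0,1)$ with
$$E\psi'(W)=1,\qquad E\psi(W)^2<(1-\eta)^2s .$$
Let $\Psi$ be a primitive of $\psi$.

Call a codeword *good* if its error probability in the Gaussian noise is at most $\frac12$. Among the good codewords $c$ within $\epsilon\sqrt n$ of $Z'$, the decoder minimizes $\sum_i\Psi\big((O^{-1}(Y-c))_i\big)$. With probability tending to one, $Z$ is a candidate and all candidates lie within $2\epsilon\sqrt n$ of $Z$.

By Cauchy–Schwarz, the Voronoi region of a good codeword $c$ has $\mathcal N(Z,sI)$-measure at least $\frac14e^{-\|c-Z\|^2/s}$. So at most $4e^{4\epsilon^2n/s}$ good codewords lie within $2\epsilon\sqrt n$ of $Z$.

Fix such a codeword $Z+\lambda$ with $\lambda\ne0$. The vector $\omega=O^{-1}\lambda/\|\lambda\|$ is uniform on the sphere and independent of $\mathbf W$. By Taylor's formula, the metric of $Z+\lambda$ exceeds that of $Z$ by at least
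$$-\langle O\psi(\mathbf W),\lambda\rangle+\frac{\|\lambda\|^2}2\sum_i\omega_i^2\Big(\psi'(W_i)-C\min\{1,2\epsilon\sqrt n|\omega_i|\}\Big),\tag{18}$$
where $C$ depends only on $\psi$.

With probability tending to one, $\frac1n\sum_i\psi'(W_i)\ge1-\eta/3$. For such $\mathbf W$, the sum in (18) has mean at least $1-\eta/3-O(\epsilon)$ over $\omega$. It is Lipschitz in $\omega$, uniformly in $n$ and $\epsilon$. For small $\epsilon$, concentration on the sphere shows that it falls below $1-\eta$ with probability at most $2e^{-c_0n}$, where $c_0>0$ does not depend on $\epsilon$. Take $4\epsilon^2/s<c_0$. By the union bound, with probability tending to one the sum is at least $1-\eta$ for all these codewords.

Finally, $\Xi=O\psi(\mathbf W)/(1-\eta)$ is spherically symmetric and independent of $Z$, and $\|\Xi\|^2/n$ converges in probability to a number below $s$. Couple its direction with that of the Gaussian noise. Since Voronoi regions are convex, $Z+\Xi$ is interior to the Voronoi region of $Z$ with probability tending to one. On that event $\langle\Xi,\lambda\rangle<\|\lambda\|^2/2$ for every competitor. Then (18) is positive, and the decoder returns $Z$. ∎
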